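\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Discrete minimax estimation of convex densities\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
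We determine, within factors depending only on $d$, the $L_1$ minimax rate for
convex densities on the lattice points of an arbitrary convex body in $\R^d$,
for every sample size. The rate is attained by a local histogram rule with no
tuning parameter, which also satisfies a pointwise oracle inequality with no
logarithmic loss. If $d\ge2$ and the domain is an unknown convex lattice set
with at most $N\ge2$ points, the rate is
$\min\{1,\sqrt{N/n},(N^{(d-1)/(d+1)}/n)^{(d+1)/(3d+2)}\}$.
\end{abstract}

\noindent\textbf{MSC:} 62G07, 62C20, 52C07.\\
\textbf{Keywords:} density estimation, minimax theory, discrete probability
distribution, convex density, histogram, Macbeath region, lattice polytope.

\tableofcontents

\section{Introduction}

A \emph{shape constraint}, such as monotonicity or convexity, allows a density
to be estimated without any assumed modulus of smoothness. On a finite domain
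one can ask exactly how much it helps. An arbitrary distribution on $N$ points
can be learned from $n$ observations with $L_1$-error of order $\sqrt{N/n}$,
and we would like to know what replaces this expression under the constraint,
for all $n$ and all domains at once.

On the line much is known. Birg\'e~\cite{birge} found the minimax rate for
bounded non-increasing densities, and Groeneboom, Jongbloed and
Wellner~\cite{gjw} developed the pointwise theory for convex ones. Discrete
versions were studied by Jankowski and Wellner~\cite{jw} and by Durot, Huet,
Koladjo and Robin~\cite{durot}. Our starting point is the work of Devroye and
Reddad~\cite{dr}, who determined the minimax rates for non-increasing, and for
non-increasing convex, densities on $\{1,\dots,k\}$, uniformly in $k$. They
proposed a greedy histogram, which splits a bin when the difference of two
counts exceeds the square root of their sum. Their rates come from an idealized
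partition built from the unknown density. They asked about the data-based
rule, about adaptation, and about higher dimensions.

In higher dimensions, convexity has mostly been studied in regression. Han and
Wellner~\cite{hw} showed that the rates for bounded convex functions differ
between polytopes and smooth bodies; see also the entropy bounds of Gao and
Wellner~\cite{gw}. Kur, Gao, Guntuboyina and Sen~\cite{kggs} showed that least
squares is suboptimal from dimension five onwards. A convex \emph{density}
comes with no useful upper bound, and may put nearly all of its mass next to
the boundary of the domain. There the only limit on resolution is the lattice,
so the arithmetic of the domain enters the rate.

In this work we find the minimax rate for convex densities on every convex
lattice set, within factors depending only on the dimension. It is given by one
formula, which counts three-term arithmetic progressions in the set. For large
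dilates of a polytope, the nonparametric regime has the usual exponent
$2/(d+4)$. For large dilates of a smooth body, which turn out to be the hardest
domains of their size, the exponent is $(d+1)/(3d+2)$. This exceeds $1/3$ in
every dimension. In exchange, consistency requires $n$ to outgrow
$N^{(d-1)/(d+1)}$, the order of Andrews' bound~\cite{andrews} on the number of
vertices of a lattice polytope.

These rates are attained by an explicit estimator. At each point it tries
centred boxes in all lattice bases, and it keeps the box for which the two
sides of the Devroye--Reddad rule, added together and divided by the size of
the box, are smallest. At every point of every convex density, its error is
within a constant factor of the level at which bias and noise balance. This
level is unimprovable at points where the density is at most $1/2$ and
comparable to its minimum. The closest result we know is that of Cai and
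Low~\cite{cl} for univariate convex functions in Gaussian noise. We borrow
their two-point notion of optimality, and their idea of estimating bias by
doubling the window. On the geometric side we use the regions of
Macbeath~\cite{macbeath}, in the manner of Ewald, Larman and Rogers~\cite{elr}
and B\'ar\'any and Larman~\cite{bl88,bl98}.

\section{Preliminaries and summary}

Densities are taken with respect to counting measure on $\Z^d$, and
$\TV(f,g)=\|f-g\|_1/2$. Given independent observations $X_1,\dots,X_n$ with
density $f$, the \emph{minimax risk} of a class $\sF$ is
\[
 \sR_n(\sF)=\inf_{\hat f_n}\sup_{f\in\sF}\E\{\TV(\hat f_n,f)\}.
\]
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
Unless stated otherwise, the positive constants $c,C$ and all implied constants
depend only on $d$. Let $\#A=|A\cap\Z^d|$.

A \emph{convex lattice set} is a finite nonempty set $\sX$ with
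$\sX=\conv(\sX)\cap\Z^d$. Its \emph{vertices} are those of $\conv(\sX)$. A
function on $\sX$ is \emph{convex} if it is the restriction of a convex
function $F\colon\R^d\to\R$, and $\sG(\sX)$ denotes the class of convex
densities on $\sX$. The indicator $\mathbf 1_v$ of a vertex $v$ belongs to
$\sG(\sX)$, being the positive part of an affine function. For an integer
$r\ge1$, let
\[
 Z_r(x)=\{z\in\Z^d\colon x-rz,\ x+rz\in\sX\},\qquad
 D_r=D_r(\sX)=\sum_{x\in\sX}\frac1{|Z_r(x)|}.
\]
The sequence $D_r$ is non-decreasing and is eventually equal to $|\sX|$.

\begin{thm}\label{thm:rate}
For every convex lattice set $\sX\subset\Z^d$ with at least two points and
every $n\ge1$,
\[
 \sR_n(\sG(\sX))\asymp
 \min\Bigl\{1,\ \inf_{r\ge1}\Bigl(\frac1{r^2}+\sqrt{\frac{D_r}{n}}\Bigr)\Bigr\}.
\]
The upper bound is attained by the estimate $\tilde f_n$ of
Section~\ref{sec:est}, which uses only $\sX$ and the data.
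\end{thm}

The formula can be evaluated in the main cases. Let $\sG_{d,N}$ be the union of
the classes $\sG(\sX)$ over all convex lattice sets with $|\sX|\le N$, each
density being extended by zero to $\Z^d$. Put
\[
 \varrho(n,N)=\min\Biggl\{1,\ \sqrt{\frac Nn},\
 \biggl(\frac{N^{(d-1)/(d+1)}}{n}\biggr)^{\frac{d+1}{3d+2}}\Biggr\}.
\]

\begin{thm}\label{thm:explicit}
The following hold for all $n\ge1$. In (i) and (ii), $P\subset\R^d$ is a fixed
convex body, $k\ge k_0(P)$, and the constants may depend on $P$.
\begin{enumerate}
\item[(i)] If $P$ is a polytope, rational or not, then
\[
 \sR_n(\sG(kP\cap\Z^d))\asymp\min\Biggl\{1,\ \sqrt{\frac{k^d}n},\
 \biggl(\frac{\log^d(2+kn^{-1/(d+4)})}{n}\biggr)^{\frac2{d+4}}\Biggr\}.
\]
\item[(ii)] If $d\ge2$ and $P$ has $C^2$ boundary, then
$\sR_n(\sG(kP\cap\Z^d))\asymp\varrho(n,k^d)$.
\item[(iii)] If $d\ge2$ and $N\ge2$, then $\sR_n(\sG_{d,N})\asymp\varrho(n,N)$.
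This is attained by an estimate which knows neither $\sX$ nor $N$.
\end{enumerate}
\end{thm}

For $d=1$, part (i) is the rate found in~\cite{dr} for the non-increasing
subclass.

Our upper bounds come from a bound at each point. For $f$ convex on $\sX$ and
$x\in\sX$, define
\begin{gather}
 G_x(z)=\frac{f(x+z)+f(x-z)}2-f(x),\qquad
 m_x(h)=|\{z\in Z_1(x)\colon G_x(z)\le h\}|,\notag\\
 \omega_n(f,x)=\min\{h>0\colon n\,m_x(h)\,h^2\ge f(x)+h\}.\label{eq:omega}
\end{gather}
The minimum exists because $m_x$ is non-decreasing, right-continuous and
between $1$ and $|\sX|$. An oracle which averages the empirical frequencies
over the window counted by $m_x(h)$ has bias at most $h$ and variance at most
$(f(x)+h)/(nm_x(h))$. Thus $\omega_n(f,x)$ is the level at which its bias and
noise balance.

\begin{thm}\label{thm:point}
Let $\sX$ be a convex lattice set, $f\in\sG(\sX)$, $x\in\sX$ and $n\ge1$. The
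estimate $\hat f_n$ of Section~\ref{sec:est} satisfies
\[
 \E|\hat f_n(x)-f(x)|\lesssim\omega_n(f,x).
\]
Conversely, if $f(x)\le1/2$ and $f(x)\le B\min_{\sX}f$ for some $B\ge1$, then
there is a $g\in\sG(\sX)$ such that every estimate $T$ has
\[
 \max\bigl\{\E_f|T-f(x)|,\ \E_g|T-g(x)|\bigr\}\gtrsim\omega_n(f,x)/\sqrt B .
\]
\end{thm}

We need one result on empirical processes. It combines the local maximal
inequality for Vapnik--Chervonenkis classes~\cite[Corollary~5.1]{cck} with
Talagrand's inequality, in the form given by Bousquet~\cite{bousquet}.

\begin{thm}[\cite{bousquet,cck}]\label{thm:vc}
Let $\nu_n(A)$ be the number of points of an i.i.d.\ sample which fall in $A$,
and let $\nu(A)=\E\nu_n(A)$. Let $\mathcal A$ be a finite family of subsets of
a set $U$, with VC-dimension at most $V$. Suppose that $\nu(A)\le v$ for
$A\in\mathcal A$ and $\nu(U)\le u$, where $0<v\le u$. If $L\ge1+\log(u/v)$,
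then with probability at least $1-e^{-L}$,
\[
 \max_{A\in\mathcal A}|\nu_n(A)-\nu(A)|\le C_V\bigl(\sqrt{vL}+L\bigr),
\]
where $C_V$ depends only on $V$.
\end{thm}

The remaining tools are geometric. Given $\sX$, fix a convex body $K$ which
contains $\sX$ in its interior and has no other lattice points; a small
neighbourhood of $\conv(\sX)$ will do. The (centred) \emph{Macbeath region} of
$x\in K$ is
\[
 M(x)=(K-x)\cap(x-K),
\]
so that $Z_r(x)=r^{-1}M(x)\cap\Z^d$ for $x\in\sX$. A \emph{box} is a set
\[
 W=\{a_1v_1+\dots+a_dv_d\colon a_j\in\Z,\ |a_j|\le\ell_j\},
\]
where $v_1,\dots,v_d$ is a basis of $\Z^d$ and the $\ell_j\ge0$ are integers.
The \emph{lattice width} of a convex body $A$ is the least value of
$\max_A\ip u\cdot-\min_A\ip u\cdot$ over nonzero $u\in\Z^d$. We write
$\|\cdot\|_S$ for the norm whose unit ball is the origin-symmetric convex body
$S$. The following facts are standard; part (c) is a form of the discrete John
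theorem of Tao and Vu~\cite{tv}.

\begin{lem}\label{lem:geo}
Let $S$ be an origin-symmetric convex body.
\begin{enumerate}
\item[(a)] $\#(\lambda S)\lesssim\lambda^d\,\#S$ for $\lambda\ge1$.
\item[(b)] If $y\in x+\lambda M(x)$ and $0\le\lambda<1$, then
$(1-\lambda)M(x)\subseteq M(y)\subseteq(1+\lambda)M(x)$.
\item[(c)] $S$ contains a box $W$ with $|W|\gtrsim\#S$.
\item[(d)] There is a $w_d$ such that $\#A\asymp\vol A$ for every convex body
$A$ of lattice width at least $w_d$. The lattice points of any other compact
convex set lie in $O(1)$ lattice hyperplanes.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Cover $\lambda S$ by at most $(4\lambda+1)^d$ translates of $S/2$. Two
lattice points in one translate differ by an element of $S$.

(b) Let $y=x+\lambda w$ with $w\in M(x)$. The inclusions follow from
\[
 y\pm(1-\lambda)z=\lambda(x+w)+(1-\lambda)(x\pm z),\qquad
 x\pm\frac z{1+\lambda}=\frac{(y\pm z)+\lambda(x-w)}{1+\lambda}.
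\]

(c) By John's theorem, $\|\cdot\|_S$ is equivalent to a Euclidean norm. A
reduced basis~\cite{lll} for that norm has bounded orthogonality defect, so
$\|\sum_ja_jv_j\|_S\gtrsim\max_j|a_j|\,\|v_j\|_S$. Hence
$\#S\lesssim\prod_j(1+1/\|v_j\|_S)$. Take
$\ell_j=\lfloor1/(d\|v_j\|_S)\rfloor$.

(d) The flatness theorem~\cite{kl} says that a convex body with no lattice
point has lattice width $O(1)$. So for a suitable $w_d$, every translate of
$A/2$ meets $\Z^d$, and $A/2$ contains a fundamental domain $\Phi$ of $\Z^d$.
For $\tau\in\Phi$ we have $A/2+\tau\subseteq A$, and the average of
$\#(A/2+\tau)$ is $\vol(A/2)$. In the other direction, the sets $z+\Phi$ for
$z\in A\cap\Z^d$ are disjoint and lie in $3A/2$. The last claim follows from
the definition of lattice width, and is clear for sets with empty interior.
\end{proof}

The next lemma cuts off a cap around $x$ which is not much larger than the
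symmetric window at $x$.

\begin{lem}\label{lem:cap}
Let $F\colon\R^d\to\R$ be convex, $x\in\operatorname{int}K$ and $h>0$. Put
\begin{equation}\label{eq:S}
 G(z)=\frac{F(x+z)+F(x-z)}2-F(x),\qquad S_h=\{z\in M(x)\colon G(z)\le h\}.
\end{equation}
There is an affine function $\ell$ with $\ell(x)=F(x)-h$ and
\[
 F(y)-\ell(y)\ge\frac{h}{d+1}\,\|y-x\|_{S_h},\qquad y\in K.
\]
In particular, taking $F=0$ and $h=1$, there is an affine function $s_x$ with
\begin{equation}\label{eq:s}
 s_x(x)=1,\qquad \|y-x\|_{M(x)}\le(d+1)s_x(y)\quad\text{for }y\in K.
\end{equation}
\end{lem}

\begin{proof}
Let $U$ be the compact convex set of all $u$ such that
$F(y)\ge F(x)-h+\ip u{y-x}$ on $K$. This is an approximate subdifferential,
and its support function is~\cite[Section~23]{rock}
\[
 \sigma(z)=\inf\Bigl\{\frac{F(x+\tau z)-F(x)+h}{\tau}\colon
 \tau>0,\ x+\tau z\in K\Bigr\}.
\]
For $w\in M(x)$, convexity gives $hw/(h+G(w))\in S_h$, so
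$h+G(w)\ge h\|w\|_{S_h}$. Take values $\tau,\tau'$ allowed in the infima for
$z$ and $-z$, and let $\tau_0$ be the smaller. Difference quotients are
monotone, so the two fractions add up to at least
$(2G(\tau_0z)+h)/\tau_0\ge h\|z\|_{S_h}$. Therefore
$\sigma(z)+\sigma(-z)\ge h\|z\|_{S_h}$.

The centroid $\bar u$ of $U$ satisfies the Minkowski--Radon inequality
$\sigma(z)-\ip{\bar u}z\ge(\sigma(z)+\sigma(-z))/(d+1)$. Set
$\ell(y)=F(x)-h+\ip{\bar u}{y-x}$, and use
$\sigma(y-x)\le F(y)-F(x)+h$.
\end{proof}

\section{Estimation at a point}

In this section we prove the upper bound in Theorem~\ref{thm:point}. All lower
bounds are proved in Appendix~\ref{app}. Here and in Section~\ref{sec:sum} we
assume only that $f$ is a density on $\Z^d$ whose restriction to $\sX$ is
convex. This will be useful when the domain is unknown.

\subsection{A data-based box estimator}\label{sec:est}

Fix $x\in\sX$. For $A\subseteq\Z^d$, let $\nu_n(A)$ be the number of
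observations in $x+A$, and let $\nu(A)$ be its mean. For a box $W$, let
$2W=\{2z\colon z\in W\}$, a set with the same number of points as $W$. Call $W$
\emph{admissible} if $x+2W\subseteq\sX$. The box $\{0\}$ is always admissible.
Let $\widehat W$ be an admissible box which minimizes the score
\begin{equation}\label{eq:score}
 Q(W)=\frac{|\nu_n(2W)-\nu_n(W)|+\sqrt{1+\nu_n(2W)+\nu_n(W)}}{n|W|},
\end{equation}
with ties broken by any fixed rule, and set
\[
 \hat f_n(x)=\frac{\nu_n(\widehat W)}{n|\widehat W|}.
\]
Put $\hat f_n=0$ outside $\sX$. Let $\tilde f_n=\hat f_n/\|\hat f_n\|_1$, or
the uniform density on $\sX$ if $\hat f_n$ vanishes. The triangle inequality
gives
\begin{equation}\label{eq:norm}
 \TV(\tilde f_n,f)\le\min\{1,\|\hat f_n-f\|_1\}.
\end{equation}

\begin{rem}
Since $G_x(2z)\ge2G_x(z)$, the mean of $(\nu_n(2W)-\nu_n(W))/(n|W|)$ is at
least the bias of the average over $W$. The second term of the score estimates
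the noise. No term pays for the number of boxes tried, and the point of the
analysis is that none is needed.
\end{rem}

\begin{rem}
An admissible box is determined by the $d$ vectors $\ell_jv_j\in\sX-x$. So
there are at most $|\sX|^d$ scores to compare.
\end{rem}

\subsection{Comparison with an idealized box}

Fix a convex extension $F$ of $f|_\sX$, and define $G$ and $S_h$ by
\eqref{eq:S}, so that $m_x(h)=\#S_h$. Write $a=f(x)$, $\omega=\omega_n(f,x)$
and $m=m_x(\omega)$. For $\lambda\ge1$ we have
$S_{\lambda h}\subseteq\lambda S_h$, and hence
$m_x(\lambda h)\lesssim\lambda^dm_x(h)$. The inequality in \eqref{eq:omega}
fails at $h=\omega/2$, so
\begin{equation}\label{eq:balance}
 a+\omega\le nm\omega^2\lesssim a+\omega .
\end{equation}
Note also that $\nu(A)=n\sum_{z\in A}(a+G(z))$ for symmetric
$A\subseteq Z_1(x)$.

\begin{prop}\label{prop:ideal}
For $y\ge1$, we have $Q(\widehat W)\lesssim y\omega$ with probability at least
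$1-e^{-y}$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:geo}(a,c), there is a box $W^*\subseteq S_\omega/2$ with
$|W^*|\asymp m$. It is admissible. Put $\mu=n|W^*|\omega$. By
\eqref{eq:balance}, $\mu\gtrsim1$, and the means $\nu(W^*)$ and $\nu(2W^*)$ are
at most $n|W^*|(a+\omega)\lesssim\mu^2$. They differ by at most $\mu$. By
Bernstein's inequality, with probability at least $1-e^{-y}$ both counts are
within $Cy\mu$ of their means. The numerator of $Q(W^*)$ is then $O(y\mu)$.
\end{proof}

\begin{prop}\label{prop:tail}
For $y\ge1$, $\Pr\{|\hat f_n(x)-f(x)|>Cy^2\omega\}\le Ce^{-y}$.
\end{prop}

\begin{proof}
We sort the admissible boxes by curvature and size. For $i\ge0$ and $j\in\Z$,
let $\sW_{ij}$ consist of those $W$ for which $2^{j-1}m<|W|\le2^jm$, and for
which $i$ is the least non-negative integer with $\max_WG\le2^i\omega$. These
boxes lie in $S_{2^i\omega}$. Hence $\sW_{ij}$ is empty unless
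$2^j\lesssim2^{id}$, and the union of all the sets $W$ and $2W$ with
$W\in\sW_{ij}$ has $O(2^{id}m)$ points.

\emph{Thinning.} The density may be very large at a few points of $2W$. For
the analysis only, put $G^i=\min\{G,2^{i+1}\omega\}$, attach independent
uniform marks to the observations, and use them to keep an observation at
$x+z$ with probability $(a+G^i(z))/(a+G(z))$, where $0/0=1$. Let $\nu_n^i$
count the observations kept, and let $\nu^i$ be its mean. The probability is
even in $z$, so $\nu^i(A)=n\sum_{z\in A}(a+G^i(z))$ for symmetric
$A\subseteq Z_1(x)$. For $W\in\sW_{ij}$,
\begin{equation}\label{eq:thin}
 \nu_n^i(W)=\nu_n(W),\qquad \nu_n^i(2W)\le\nu_n(2W).
\end{equation}
For such a box write
\[
 \mu=n|W|\omega,\qquad v=n|W|(a+2^{i+1}\omega),\qquad L=y+i+|j|.
\]

\emph{Curvature is visible in the means.} For $z\in W$ we have
$G^i(2z)\ge2G(z)$, so
\[
 \nu^i(2W)-\nu^i(W)\ge\frac n2\sum_{z\in W}G^i(2z)\ge0.
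\]
If $i\ge1$, choose $z^*\in W$ with $G(z^*)>2^{i-1}\omega$, and a subgradient
$\xi$ of $G$ at $z^*$. Change the signs of the basis vectors of $W$ so that
$\ip\xi{v_p}\ge0$ for all $p$. At least a fraction $4^{-d}$ of the points
$z=\sum_pa_pv_p$ of $W$ have $2a_p\ge\ell_p$ for all $p$. These satisfy
$\ip\xi{2z}\ge\ip\xi{z^*}$, and so $G^i(2z)\ge G(z^*)$. Thus, for every
$i\ge0$,
\begin{equation}\label{eq:signal}
 2^i\mu\lesssim\mu+\nu^i(2W)-\nu^i(W),\qquad\text{and hence}\qquad
 v\lesssim\mu+\nu^i(2W).
\end{equation}
The second bound uses $v=n|W|a+2^{i+1}\mu$ and $\nu^i(W)\ge n|W|a$.

\emph{The noise.} A box is the intersection of $\Z^d$ with $2d$ half-spaces,
and $z\mapsto2z$ is injective. So the sets $W$ and $2W$ form a family of
VC-dimension $O(1)$, and this remains true for the corresponding sets of marked
observations. For $W\in\sW_{ij}$ their means are at most
$n2^jm(a+2^{i+1}\omega)\le2v$. The mean of their union is at most
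$C2^{id-j}$ times this bound. Apply Theorem~\ref{thm:vc} with a constant
multiple of $L$, and sum over $i$ and $j$. Outside an event of probability
$Ce^{-y}$,
\begin{equation}\label{eq:noise}
 |\nu_n^i(A)-\nu^i(A)|\lesssim\sqrt{vL}+L
 \quad\text{for all $i,j$, all $W\in\sW_{ij}$, and $A\in\{W,2W\}$.}
\end{equation}

\emph{The selected box.} Suppose that \eqref{eq:noise} and the conclusion of
Proposition~\ref{prop:ideal} hold, and let $W=\widehat W\in\sW_{ij}$. The bound
on the score says that
\begin{equation}\label{eq:small}
 |\nu_n(2W)-\nu_n(W)|\lesssim y\mu,\qquad 1+\nu_n(2W)\lesssim(y\mu)^2.
\end{equation}
In particular $y\mu\gtrsim1$. From \eqref{eq:thin}--\eqref{eq:noise} we get
$v\lesssim\mu+\nu_n(2W)+\sqrt{vL}+L$. Absorbing the square root and using
\eqref{eq:small},
\[
 v\lesssim L(y\mu)^2,\qquad\text{so}\qquad \sqrt{vL}+L\lesssim Ly\mu .
\]
The first part of \eqref{eq:signal}, together with \eqref{eq:thin},
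\eqref{eq:noise} and \eqref{eq:small}, now gives $2^i\lesssim Ly$. So
$2^j\lesssim(Ly)^d$. On the other hand, by \eqref{eq:balance},
\[
 v\ge n|W|(a+\omega)\gtrsim\mu^2m/|W|,
\]
which gives $2^{-j}\lesssim Ly^2$. As $y\le L$, we conclude that
$L=y+i+|j|\le y+C(1+\log L)$, and therefore $L\lesssim y$. Finally,
\[
 |\hat f_n(x)-a|\le2^i\omega+\frac{|\nu_n(W)-\nu(W)|}{n|W|}
 \lesssim Ly\omega\lesssim y^2\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:point}]
Integrate the tail bound of Proposition~\ref{prop:tail}.
\end{proof}

\section{Estimation on a convex lattice set}

\subsection{Summing the pointwise errors}\label{sec:sum}

A convex density can have large second differences at some points. The next
bound says that they are small in total, on every domain.

\begin{prop}\label{prop:bias}
Let $r\ge4$, and let $b_r(x)$ be the average of $G_x$ over $Z_r(x)$. Then
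$\sum_{x\in\sX}b_r(x)\lesssim r^{-2}$.
\end{prop}

\begin{proof}
For $0<t\le1$, $x\in\sX$ and $z\in\Z^d$, let
$w_t(x,z)=\mathbf 1\{z\in tM(x)\}/\#(tM(x))$. If $z\in tM(x)$ and $j$ is an
integer with $|j|t\le1/2$, then $x+jz\in\sX$, and
$M(x)/2\subseteq M(x+jz)\subseteq2M(x)$ by Lemma~\ref{lem:geo}(b). So, by
Lemma~\ref{lem:geo}(a),
\begin{equation}\label{eq:shift}
 w_t(x,z)\lesssim w_{2t}(x+jz,z).
\end{equation}
Take $t=1/r$ and $q=\lfloor r/4\rfloor$. The weights $q-|j|$ for $|j|<q$ sum to
$q^2$. When $y\pm qz\in\sX$, the second differences telescope:
\[
 \sum_{|j|<q}(q-|j|)\,G_{y+jz}(z)=G_y(qz)\le\frac{f(y+qz)+f(y-qz)}2 .
\]
All of them are non-negative. Using \eqref{eq:shift} first with $y=x-jz$, and
then with $2t$ in place of $t$,
\begin{align*}
 q^2\sum_{x,z}w_t(x,z)G_x(z)
 &\lesssim\sum_{y,z}w_{2t}(y,z)\sum_{|j|<q}(q-|j|)\,G_{y+jz}(z)\\
 &\le\sum_{y,z}w_{2t}(y,z)\,\frac{f(y+qz)+f(y-qz)}2\\
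 &\lesssim\sum_{x,z}w_{4t}(x,z)f(x)\le1.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Let $r\ge4$. By Markov's inequality, $m_x(h)\ge|Z_r(x)|/2$ for
$h\ge2b_r(x)$. Hence
\[
 \omega_n(f,x)\le2b_r(x)+2\sqrt{\frac{f(x)}{n|Z_r(x)|}}+\frac4{n|Z_r(x)|}.
\]
Propositions~\ref{prop:tail} and~\ref{prop:bias} and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:global}
 \E\sum_{x\in\sX}|\hat f_n(x)-f(x)|
 \lesssim\frac1{r^2}+\sqrt{\frac{D_r}n}+\frac{D_r}n .
\end{equation}
Now use \eqref{eq:norm}, which also covers the cases $r<4$ and $D_r>n$.
\end{proof}

\subsection{Counting progressions}

Andrews' theorem~\cite{andrews} states that a $d$-dimensional lattice polytope
of volume $V$ has $O(V^{(d-1)/(d+1)})$ vertices. It follows that
\begin{equation}\label{eq:andrews}
 \text{a convex lattice set with $N$ points has $O(N^{(d-1)/(d+1)})$ vertices.}
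\end{equation}
Indeed, by Lemma~\ref{lem:geo}(d), either $V\asymp N$, or the set splits into
$O(1)$ slices of lower dimension, to which induction applies.

\begin{prop}\label{prop:andrews}
If $d\ge2$ and $|\sX|=N$, then
$D_r\lesssim\min\{N,\ N^{(d-1)/(d+1)}r^{2d/(d+1)}\}$.
\end{prop}

\begin{proof}
For $x\in\sX$, let $H(x)=\{y\in\sX\colon s_x(y)\le1\}$. By \eqref{eq:s},
$H(x)\subseteq x+(d+1)M(x)$, so $|H(x)|\lesssim r^d|Z_r(x)|$. We claim that for
$q\ge1$,
\begin{equation}\label{eq:depth}
 |\{x\in\sX\colon|H(x)|\le q\}|\lesssim N^{(d-1)/(d+1)}q^{2/(d+1)}.
\end{equation}
This is a bound on half-space depth. See~\cite{depth} for closely related
bounds for discrete log-concave measures; we include a short proof.

Choose a prime $p\in[2q,4q]$ and a uniformly random nonzero
$u\in(\Z/p\Z)^d$. Split $\sX$ into $p$ classes according to $\ip uy$ modulo
$p$. Suppose that $|H(x)|\le q$ and $y\in H(x)\setminus\{x\}$. Then
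$y-x\notin p\Z^d$, since otherwise the segment $[x,y]$ would contain more than
$q$ points of $H(x)$. So $y$ is in the class of $x$ with probability at most
$1/p$. With probability at least $1/2$, therefore, $x$ is the only point of its
class in the half-space $\{s_x\le1\}$, and is then a vertex of its class. Each
class is a convex lattice set in a coset of a sublattice. By \eqref{eq:andrews}
and concavity, the classes have $O(p(N/p)^{(d-1)/(d+1)})$ vertices in total.
Taking expectations proves \eqref{eq:depth}.

Grouping the points by the dyadic size of $|Z_r(x)|$,
\[
 D_r\lesssim\sum_{j\ge0}2^{-j}N^{(d-1)/(d+1)}(2^jr^d)^{2/(d+1)}.
\]
The series converges because $d\ge2$. The bound $D_r\le N$ is trivial.
\end{proof}

\begin{prop}\label{prop:poly}
If $\sX$ is the set of lattice points of a polytope defined by at most $q$
inequalities, and $|\sX|\le N$, then $D_r\le C_{d,q}\,r^d\log^d(2+N/r^d)$.
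\end{prop}

\begin{proof}
Constants here may depend on $q$. We use induction on $d$, the case $d=0$ being
trivial. If $\sX$ is a union of convex lattice sets $\sX_i$, then
$D_r(\sX)\le\sum_iD_r(\sX_i)$. A slice by a lattice hyperplane contributes at
most a constant times
\[
 r^{d-1}\log^{d-1}(2+N/r^{d-1})\lesssim r^d\log^d(2+N/r^d).
\]
After triangulating and applying Lemma~\ref{lem:geo}(d), we may therefore
assume that the polytope is a $d$-simplex of volume $O(N)$. Let
$\lambda_0,\dots,\lambda_d$ be its barycentric coordinates, and put
$\sigma=1/(2+N/r^d)$. Each part $\{\lambda_j\le\sigma\}$ of the simplex has
volume $O(r^d)$. Its lattice points either number $O(r^d)$ or lie in $O(1)$
slices, and both cases are within the claimed bound.

Divide the remaining points into cells according to the integers
$\lfloor\log_{1+1/r}\lambda_j\rfloor$, $0\le j\le d$. If $x$ and $y$ share a
cell, then $|\lambda_j(y)-\lambda_j(x)|\le\lambda_j(x)/r$ for all $j$, so
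$y-x\in Z_r(x)$. Thus each cell contributes at most $1$ to $D_r$. Each of the
integers takes $O(r\log(1/\sigma))$ values. The one belonging to the largest
coordinate is determined by the other $d$ up to $O(1)$ choices, since that
coordinate is at least $1/(d+1)$ and is determined up to $1/r$. So there are
$O(r^d\log^d(1/\sigma))$ cells.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:explicit}]
In (i), Proposition~\ref{prop:poly} and $D_r\le|\sX|\lesssim k^d$ give
\begin{equation}\label{eq:Dpoly}
 D_r\lesssim\bigl(r\log(1+k/r)\bigr)^d.
\end{equation}
Insert the right-hand side in the formula of Theorem~\ref{thm:rate}. One of the
two terms decreases in $r$ and the other increases, so the infimum has the
order of their common value at a balance point. If $k\le n^{1/(d+4)}$, they
balance at $r\asymp(n/k^d)^{1/4}$. Otherwise let $L=\log(2+kn^{-1/(d+4)})$. If
$L^d\le n$, they balance at $r\asymp(n/L^d)^{1/(d+4)}$, where
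$\log(1+k/r)\asymp L$. If $L^d>n$, the second term is $\gtrsim1$ for all $r$.
These three cases give the expression in (i).

In the same way, inserting the bound of Proposition~\ref{prop:andrews} gives
the order $\varrho(n,N)$. The relevant choices are $r\to\infty$ and
$r^{(6d+4)/(d+1)}\asymp n/N^{(d-1)/(d+1)}$. This proves the upper bound in
(ii).

For (iii) we may assume $n\ge2$. Let $\sX'$ be the set of lattice points in the
convex hull of the first $n'=\lfloor n/2\rfloor$ observations. Then
$\sX'\subseteq\sX$, and $f$ is convex on $\sX'$. Compute $\tilde f_n$ on $\sX'$
from the other observations. Conditionally on $\sX'$, the error on $\sX'$ is
controlled by \eqref{eq:global} and Proposition~\ref{prop:andrews}. The
expected mass outside $\sX'$ is the probability that one more observation falls
outside the hull. By Efron's exchangeability argument~\cite{efron}, this is at
most the expected number of vertices of the hull of $n'+1$ observations,
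divided by $n'+1$. By \eqref{eq:andrews} it is
$O(\min\{1,N^{(d-1)/(d+1)}/n\})=O(\varrho(n,N))$. Conclude by \eqref{eq:norm}.
\end{proof}

\begin{rem}
The estimate also adapts to simple densities. Suppose that $f\in\sG(\sX)$, and
that $\sX$ is the union of the sets of lattice points of $q$ simplices, on each
of which $f$ is affine. Then $G_x$ vanishes on the set $Z_1(x)$ computed within
a simplex containing $x$. The proof of \eqref{eq:global} applies with no bias
term, and Proposition~\ref{prop:poly} gives
\[
 \E\{\TV(\tilde f_n,f)\}\lesssim\sqrt{q\log^d(2+|\sX|)/n}
\]
in every dimension, with no knowledge of the simplices.
\end{rem}

\section{Discussion}

The number $D_1$ acts as the size of the domain for this problem. For fixed
$d$, Theorem~\ref{thm:rate} and the bounds $D_1\le D_r\lesssim r^dD_1$ show
that the minimax risk tends to zero along a sequence of domains if and only if
$n/D_1\to\infty$. On an interval of $k$ points, $D_1\asymp\log k$, which is the
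logarithm in the rates of~\cite{dr}. Since $D_r$ is multiplicative over
Cartesian products, Theorem~\ref{thm:rate} also gives the rates for cylinders
and other products of the bodies in Theorem~\ref{thm:explicit}.

We have made no attempt to control the dependence of the constants on $d$. Our
pointwise lower bound also deteriorates when $f(x)$ is much larger than the
minimum of $f$. The counts are less noisy where the density is small, and
averages with unequal weights may take advantage of this. We leave open the
pointwise problem in that regime. It does not affect
Theorems~\ref{thm:rate} and~\ref{thm:explicit}.

Finally, the lattice is used through its symmetry about each of its points and
through Lemma~\ref{lem:geo}. It would be interesting to find the quantity which
replaces $D_r$ for an arbitrary finite subset of $\R^d$.

\appendix
\section{Lower bounds}\label{app}

Write $H^2(f,g)=\sum_x(\sqrt{f(x)}-\sqrt{g(x)})^2$. The laws of samples of size
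$n$ from $f$ and $g$ are at TV-distance at most $\sqrt{nH^2(f,g)}$.

\begin{lem}[Assouad's Lemma~\cite{assouad}]\label{lem:assouad}
Let $f_\theta\in\sF$ for $\theta\in\{0,1\}^J$, and let $A_1,\dots,A_J$ be
disjoint sets. Suppose that the restriction of $f_\theta$ to $A_j$ depends only
on $\theta_j$, and that its two versions are at $L_1$-distance at least
$\alpha$. If $H^2(f_\theta,f_{\theta'})\le\eta$ whenever $\theta$ and $\theta'$
differ in one bit, then
$\sR_n(\sF)\ge(J\alpha/4)(1-\sqrt{n\eta})$.
\end{lem}

\subsection{Proof of the lower bound in Theorem~\ref{thm:rate}}

It suffices to prove that for every $r\ge1$,
\begin{equation}\label{eq:lower}
 \sR_n(\sG(\sX))\gtrsim\min\{r^{-2},\sqrt{D_r/n}\}.
\end{equation}
Indeed, take the least $r$ with $r^{-2}\le\sqrt{D_r/n}$. Either $r=1$, or the
sum in the theorem, evaluated at $r-1$, is at most $8r^{-2}$. Fix $r$, and put
$t=1/r$.

\emph{Covering the domain.} Let $\sC\subseteq\sX$ be maximal such that the sets
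$x+M(x)/5$ for $x\in\sC$ are disjoint. For each $u\in\sX$, the set $u+M(u)/5$
meets one of them. Applying Lemma~\ref{lem:geo}(b) at a common point gives
$M(u)\subseteq\frac32M(x)$. So $u\in x+M(x)/2$, and then
$M(u)\supseteq M(x)/2$ and $|Z_r(u)|\gtrsim|Z_r(x)|$. Moreover,
$2u-x\in\sX$, so if $u$ is a vertex then $u=x$. Thus $|\sC|\ge2$.

For $x\in\sC$, let $Y_x$ be a maximal set of lattice points in $x+M(x)/10$ with
mutual $\|\cdot\|_{M(x)}$-distances greater than $t$. Then
$|Y_x|\ge\#(M(x)/10)/|Z_r(x)|$. With $J=\sum_{x\in\sC}|Y_x|\ge2$, we obtain
\begin{equation}\label{eq:J}
 D_r\lesssim\sum_{x\in\sC}\frac{|Z_1(x)|}{|Z_r(x)|}\lesssim J .
\end{equation}

\emph{A curved function on each region.} For $x\in\sC$, choose a Euclidean norm
with $|z|_x\le\|z\|_{M(x)}\le\sqrt d\,|z|_x$. Define the convex functions
\[
 q_x(w)=\sqrt{1+|w-x|_x^2},\qquad \psi_x=\bigl(q_x+(d+2)(2-s_x)\bigr)_+ .
\]
On $x+M(x)$ we have $0\le s_x\le2$, so $\psi_x\ge1$. On $K$, \eqref{eq:s} gives
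$\psi_x\le(2d+5-s_x)_+$. Hence, on $K$, the function $\psi_x$ is bounded and
vanishes outside $x+CM(x)$, so that $\sum_{\sX}\psi_x\lesssim|Z_1(x)|$.

\emph{The perturbations.} Let $\rho=t/(10\sqrt d)$. For $y\in Y_x$, let $L_y$
be the affine function tangent to $q_x$ at $y$, and put
\[
 \phi_y=(L_y+\rho^2/6-q_x)_+ .
\]
Where $|w-x|_x\le1$, the Hessian of $q_x$ with respect to $|\cdot|_x$ has
eigenvalues in $[2^{-3/2},1]$. There,
\[
 |w-y|_x^2/6\le q_x(w)-L_y(w)\le|w-y|_x^2/2 .
\]
By convexity, $\phi_y$ vanishes unless $|w-y|_x<\rho$. So it is supported in
$y+tM(x)/10\subseteq x+M(x)/5$, and all $J$ supports are disjoint. Also
$\phi_y\le\rho^2/6$ everywhere, and $\phi_y\ge\rho^2/9$ on $y+\rho M(x)/3$. By
Lemma~\ref{lem:geo}(a),
\begin{equation}\label{eq:phi}
 \sum_{\sX}\phi_y\asymp t^2|Z_r(x)|,\qquad
 \sum_{\sX}\phi_y^2\lesssim t^4|Z_r(x)|.
\end{equation}
For any bits $\theta_y$, the function $q_x+\sum_{y\in Y_x}\theta_y\phi_y$ is a
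maximum of $q_x$ and affine functions. So it is convex, as is
$q_x+\delta\sum_y\theta_y\phi_y$ for $0<\delta\le1$. Since $\psi_x\ge1$ on the
supports of these $\phi_y$, substituting the last function for $q_x$ in the
definition of $\psi_x$ gives $\psi_x+\delta\sum_y\theta_y\phi_y$. Therefore
\[
 g_\theta=\sum_{x\in\sC}\frac1{|Z_r(x)|}
 \Bigl(\psi_x+\delta\sum_{y\in Y_x}\theta_y\phi_y\Bigr)
\]
is convex and non-negative. By \eqref{eq:J} and \eqref{eq:phi}, its mass on
$\sX$ is at most $C_0J$ for a constant $C_0$.

\emph{The hypercube.} Fix a vertex $v$. At most one $\phi_y$ is positive at
$v$. Freeze its bit at zero, which leaves at least $J/2$ free bits. Set
\[
 f_\theta=\frac{g_\theta}{2C_0J}
 +\Bigl(1-\frac{\sum_{\sX}g_\theta}{2C_0J}\Bigr)\mathbf 1_v\ \in\sG(\sX).
\]
Apply Lemma~\ref{lem:assouad} to the sets $\{\phi_y>0\}$ of the free bits. By
\eqref{eq:phi} we may take $\alpha\asymp\delta t^2/J$. When one bit changes,
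its set contributes $O(\delta^2t^4/J)$ to $H^2$, because $\psi_x\ge1$ there.
The vertex contributes $O(\delta^2t^4/J^2)$, because $f_\theta(v)\ge1/2$.
Choose $\delta=\min\{1,ct^{-2}\sqrt{J/n}\}$ with $c$ so small that
$n\eta\le1/4$. The risk is then $\gtrsim\delta t^2$, and \eqref{eq:lower}
follows from \eqref{eq:J}. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:explicit}}

For (i) and (ii), by Theorem~\ref{thm:rate} and the computation made for the
upper bounds, it suffices to reverse \eqref{eq:Dpoly} and
Proposition~\ref{prop:andrews}. Constants here may depend on $P$.

\emph{Part (i).} Choose faces $P_0\subset P_1\subset\dots\subset P_d=P$ with
$\dim P_i=i$, and points $p_i$ in their relative interiors. Use the coordinates
$w=kp_0+\sum_{i=1}^dy_i(p_i-p_0)$. The region
\[
 \Delta=\{k/d\ge y_1\ge\dots\ge y_d\ge0\}
\]
lies in $kP$. For $1\le i\le d$, take an affine function $\sigma_i\ge0$ on $P$
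whose zero set in $P$ is $P_{i-1}$. On $\Delta$,
\[
 k\sigma_i(w/k)=\sum_{j\ge i}y_j\sigma_i(p_j)\lesssim y_i .
\]
The linear parts of the $\sigma_i$ form a triangular, invertible system. If
$w\in\Delta\cap\Z^d$ and $z\in Z_r(w)$, then the $i$-th of them is $O(y_i/r)$
in absolute value at $z$. Hence $|Z_r(w)|\lesssim\prod_i(1+y_i/r)$.

For large $k$, some translate of $\{k/(2d)\ge y_1\ge\dots\ge y_d\ge0\}$ by a
bounded vector has its $\sqrt d$-neighbourhood inside $\Delta$. Rounding its
points to the lattice changes the product by a bounded factor, so
\[
 D_r\gtrsim\frac1{d!}\biggl(\int_0^{k/(2d)}\frac{dy}{1+y/r}\biggr)^d
 \asymp\bigl(r\log(1+k/r)\bigr)^d .
\]

\emph{Part (ii).} We show that most small caps have large lattice width, an
idea used by B\'ar\'any and Larman~\cite{bl98}. The boundary of $P$ has a
compact patch on which all principal curvatures are positive, for instance near
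a point farthest from the origin. Its outer unit normals form a set $\Theta$ of
positive spherical measure. For $\theta\in\Theta$, let $p_\theta$ be the
corresponding boundary point, and write points as $kp_\theta+\xi-\eta\theta$
with $\xi\perp\theta$. Taylor's formula and convexity give, uniformly in
$\theta$, that $kP\subseteq\{|\xi|^2\le Ck\eta\}$. They also give, for
$0<\tau\le ck$ and $\rho=\sqrt{k\tau}\ge\tau$, that $kP$ contains the cylinder
\[
 T_\theta=\{|\xi|\le c\rho,\ \tau\le\eta\le2\tau\}.
\]
Let $E_\theta=\{\xi+\eta\theta\colon\xi\perp\theta,\ |\xi|\le\rho,\
|\eta|\le\tau\}$. If $x\in T_\theta$ and $x\pm rz\in kP$, then both points have
$0\le\eta\le4\tau$. So $Z_r(x)\subseteq(C/r)E_\theta$ for lattice points
$x\in T_\theta$.

Suppose that $E_\theta$ has lattice width less than $w$. Then some nonzero
$u\in\Z^d$ has $|u|\le w/\tau$, and its component orthogonal to $\theta$ has
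length at most $w/\rho$. The measure of the set of such $\theta$ is at most a
constant times
\[
 \sum_{0<|u|\le w/\tau}\Bigl(\frac w{\rho|u|}\Bigr)^{d-1}
 \lesssim\frac{w^d}{\rho^{d-1}\tau}.
\]
Thus, on at least half of $\Theta$, the lattice width of $E_\theta$ is
$\gtrsim(\rho^{d-1}\tau)^{1/d}$. Call these directions good.

Choose $\tau=k(\Lambda r/k)^{2d/(d+1)}$, so that
$\rho^{d-1}\tau=(\Lambda r)^d$. Here $\Lambda$ is a constant so large that
$T_\theta$ and $(C/r)E_\theta$ have lattice width at least $w_d$ for good
$\theta$. This choice is allowed for $r\le c'k$. By Lemma~\ref{lem:geo}(d),
each good $T_\theta$ then has $\gtrsim\rho^{d-1}\tau$ lattice points, and all
of them have $|Z_r(x)|\lesssim1$.

If $T_\theta$ meets $T_{\theta'}$, then $|p_\theta-p_{\theta'}|\lesssim\rho/k$.
The normal is a Lipschitz function of the boundary point, so
$|\theta-\theta'|\lesssim\rho/k$. We can therefore choose
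$\gtrsim(k/\rho)^{d-1}$ disjoint good cylinders, and
\[
 D_r\gtrsim k^{d-1}\tau\asymp k^{d(d-1)/(d+1)}r^{2d/(d+1)},\qquad r\le c'k .
\]
For larger $r$, monotonicity gives $D_r\gtrsim k^d$.

\emph{Part (iii).} For $N$ larger than a constant, apply (ii) to a ball of
radius $cN^{1/d}$. For bounded $N$, apply Theorem~\ref{thm:rate} to a set of
two adjacent points. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:point}}

Write $a=f(x)$, $h=\omega_n(f,x)$ and $m=m_x(h)$. By Le Cam's two-point bound,
it suffices to find $g\in\sG(\sX)$ with $H^2(f,g)\le1/(4n)$ and
$|g(x)-a|\gtrsim h/\sqrt B$.

Let $F$ be a convex extension of $f$, and take $S=S_h$ and $\ell$ from
Lemma~\ref{lem:cap}. For $\kappa\in\{0,1\}$, set
\[
 \phi_\kappa(y)=\Bigl(\ell(y)+4h+\frac{\kappa h\|y-x\|_S}{2d+2}-F(y)\Bigr)_+,
 \qquad I_\kappa=\sum_{\sX}\phi_\kappa .
\]
Then $F+\phi_\kappa$ is a maximum of two convex functions, and
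$\phi_\kappa(x)=3h$. On $K$, we have $\phi_\kappa\le4h$, and $\phi_\kappa$
vanishes outside $x+8(d+1)S$. So $I_\kappa\lesssim hm$.

Let $\delta=c/\sqrt B$, and define
$g_\kappa=(f+\delta\phi_\kappa)/(1+\delta I_\kappa)\in\sG(\sX)$. The sum
$\sum_{\sX}(\sqrt{f+\delta\phi_\kappa}-\sqrt f)^2$ is $O(m\delta^2h^2B/a)$ if
$a\ge h$, and is $O(m\delta h)$ if $a<h$. By \eqref{eq:balance}, in both cases
it is at most $1/(16n)$ when $c$ is small. Normalizing a vector at most doubles
its distance from a unit vector. Hence $H^2(f,g_\kappa)\le1/(4n)$, and also
$1+\delta I_\kappa\le2$, so that
\[
 |g_\kappa(x)-a|\ge\frac\delta2\,|3h-aI_\kappa| .
\]
We are done if $|3h-aI_\kappa|\gtrsim h$ for one value of $\kappa$.

Suppose first that $S/4$ contains a nonzero lattice point. Some integer
multiple $z^*$ of it has $\|z^*\|_S\in[1/2,3/4]$. The set $z^*+S/4$ has
$\gtrsim m$ lattice points, all with norm in $[1/4,1]$. For $z\in S$, the
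values of $F-\ell$ at $x\pm z$ are non-negative and add up to
$2G(z)+2h\le4h$. So $\phi_1(x+z)-\phi_0(x+z)=h\|z\|_S/(2d+2)$. Since
$\phi_1\ge\phi_0$ everywhere, $I_1-I_0\gtrsim hm\gtrsim I_0$. Therefore
\[
 3h\le|3h-aI_0|+aI_0\lesssim|3h-aI_0|+|3h-aI_1|,
\]
as required.

Otherwise $m\lesssim1$, by Lemma~\ref{lem:geo}(a). If $a$ is less than a small
constant, then $3h-aI_0\ge h$. In the remaining case, $1\lesssim a\le1/2$.
Choose a vertex $v$ with $f(v)\ge a$, and take
$g=(1-\eta)f+\eta\mathbf 1_v$ with $\eta=c/\sqrt n$. Then
$H^2(f,g)\le\eta^2/f(v)\le1/(4n)$, and
$|g(x)-a|\ge\eta\min\{a,1-a\}\gtrsim n^{-1/2}$. This suffices, because
\eqref{eq:omega} gives $h\le2n^{-1/2}$. \qed

\end{document}
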